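\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Which Halfspaces Correlate with Parities?\\ An Inverse Theorem and a Cauchy Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
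Majority has inverse-polynomial correlation with the parity of its inputs, while a halfspace with Gaussian weights has exponentially small correlation. \citet{ss} used the latter fact to prove that neural networks fail to learn fixed parities, and conjectured that it follows from a deterministic condition on the weights. We prove this conjecture, with a condition that is also necessary. For every weight vector $w$ and every set $S$, the best correlation of a halfspace in direction $w$ with the parity on $S$ is polynomially equivalent to an explicit arithmetic quantity, with no dependence on the dimension. That quantity measures whether some multiple of $w$, at a scale where $w^\top x$ is still concentrated, is close to an integer vector that is odd exactly on $S$. We also find the exact asymptotic distribution for Gaussian weights: every odd-degree Fourier coefficient of $\sign(w^\top x)$ of degree above roughly $0.248d$, multiplied by $(\pi/2)^d$, converges to a standard Cauchy variable. As an application, we extend the hardness of learning fixed parities to weights that are not spherically symmetric.
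\end{abstract}

\section{Introduction}

The parities $p_S(x)=\prod_{j\in S}x_j$ on $\{\pm1\}^d$ are the standard example of functions that linear algebra learns easily and gradient methods do not. Statistical query lower bounds \citep{kearns} account for this when $S$ is unknown, and symmetry arguments \citep{ab} account for it when many sets have the same size as $S$. Neither applies to a target such as the full parity.

For such targets, \citet{ss} and \citet{achk} proved that perturbed gradient descent with the linear loss fails on one-hidden-layer ReLU networks with Gaussian initialization. The gradients of such a network are built from the Fourier coefficients of halfspaces,
\[
f_S(w,b):=\E_x\left[p_S(x)\one_{\{w^\top x+b>0\}}\right],
\]
and the proofs rest on showing that these are small on average. Specifically, \citet{ss} show that $\E[f_S^2(w,0)]<6e^{-|S|/4}$ for Gaussian $w$. No such bound holds for all $w$: the top coefficient of majority has order $d^{-1/2}$ \citep{odonnell}, and networks initialized with $\pm1$ weights do learn the full parity \citep{ab,achk}. This raises the question of what distinguishes the two kinds of weight vectors. \citet{ss} conjectured that exponential decay follows from deterministic conditions on $w$, such as being far from some family of structured vectors.

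In this paper we answer the question for every weight vector, and determine precisely what happens for a random one. Let $\Lambda_S(w):=\max_b|f_S(w,b)|$. We prove the following.
\begin{itemize}
\item \textbf{An inverse theorem.} We define the \emph{resonance} $R_S(w)$, which is large when a multiple $tw$ lies near the coset $\one_S+2\Z^d$ and $tw^\top x$ has noticeable mass in some interval of length $2$. For all $d$, $w$ and $S\ne\emptyset$,
\[
(R_S(w)/2)^{C}~\le~\Lambda_S(w)~\le~C\,R_S(w)^{1/5},
\]
where $C$ is a universal constant (\thmref{thm:inverse}). Thus the mechanism that makes majority correlate with parity is the only one there is. The result covers the whole range from constant to exponentially small correlation, and assumes nothing about the sizes of the weights.
\item \textbf{A limit law.} For Gaussian $w$ and odd $d\to\infty$,
\[
\left(\frac{\pi}{2}\right)^{d}\,\E_x\left[x_1\cdots x_d\cdot\sign(w^\top x)\right]~\Longrightarrow~\text{standard Cauchy}.
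\]
The same law, with the same normalization, holds at every odd degree $(\alpha+o(1))d$ with $\alpha>\alpha_*\approx0.248$. We also compute the exponential rate of $\Lambda_S(w)$ for all $\alpha\in(0,1]$. It has a phase transition at $\alpha_*$, beyond which it no longer depends on the degree (\thmref{thm:cauchy}).
\item \textbf{Consequences for learning.} A one-hidden-layer threshold or sigmoid network with moderate output weights can correlate with $p_S$ only if it has a resonant neuron. For ReLU networks, we extend the hardness theorem of \citet{ss} to initializations with an arbitrary non-resonant mean. We also give a bound that holds for any loss and any perturbed update rule, provided the weights are not too large relative to the perturbation (\thmref{thm:learn}).
\end{itemize}

The inverse theorem belongs to Littlewood--Offord theory, which relates the concentration of $w^\top x$ to the arithmetic of $w$ \citep{halasz,tv,nv}. Measuring structure by the distance from $tw$ to a lattice follows \citet{rv}, and our starting point is a smoothing inequality in the style of \citet{esseen}. That theory concerns probabilities, whereas $f_S$ is a signed sum, and concentration does not determine it. For example, $(1,2,\ldots,d)$ and $(1,3,\ldots,2d-1)$ have comparable concentration, but $\Lambda_{[d]}$ is exponentially small for the first and inverse polynomial for the second. Our lower bound adapts an inequality of \citet{rs}. Cauchy limits produced by rare resonances are known for the discrepancy of random rotations in fixed dimension \citep{kesten,df}, and we borrow from that work the plan of isolating the resonant frequencies and showing that they occur almost independently. For the high-degree coefficients of random halfspaces, the only earlier results we know are the upper bounds of \citet{ss} and \citet{achk}.

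After the preliminaries in \secref{sec:prelim}, we treat arbitrary weights in \secref{sec:inverse}, Gaussian weights in \secref{sec:gauss}, and networks in \secref{sec:nets}. \secref{sec:conclusion} lists open questions. All proofs omitted from the main text are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Throughout, $x$ is uniform on $\{\pm1\}^d$, and $S\subseteq[d]$ is nonempty with indicator vector $\one_S$. We write $x^{\oplus j}$ for $x$ with coordinate $j$ flipped. Norms and distances are Euclidean unless marked otherwise, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. The concentration function of $v\in\reals^d$ is
\[
Q(v):=\max_{a\in\reals}\Pr\left(|v^\top x-a|\le1\right).
\]
The map $t\mapsto Q(tv)$ is nonincreasing on $(0,\infty)$ and equals $1$ near $0$. Also $Q(v)\le2Q(2v)$.

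\paragraph{Standard Inequalities.} The Kolmogorov--Rogozin inequality \citep[see][]{esseen} gives $\sum_j\min\{v_j^2,1\}\le C/Q(v)^2$. Hence, rounding each coordinate to a nearest integer,
\begin{equation}\label{eq:round}
v=k+r,\qquad k\in\Z^d,\qquad |\{j:k_j\ne0\}|+\norm{r}^2\le C/Q(v)^2 .
\end{equation}
If $F:\{\pm1\}^d\to\reals$ satisfies $\sum_j(F(x)-F(x^{\oplus j}))^2\le V$ for all $x$, then for $y>0$ \citep[Theorem 5.3]{blm},
\begin{equation}\label{eq:herbst}
\Pr(F>\E F+y)\le e^{-y^2/(2V)} .
\end{equation}
Finally, let $g:\reals\to\mathbb{C}$, and let $z_1<z_2<\cdots$ be the values of $w^\top x$. Writing $g(w^\top x)=g(z_1)+\sum_i(g(z_{i+1})-g(z_i))\one_{\{w^\top x>z_i\}}$ shows that
\begin{equation}\label{eq:tv}
\left|\E[p_S(x)g(w^\top x)]\right|\le\Lambda_S(w)\cdot\mathrm{var}(g),
\end{equation}
where $\mathrm{var}(g)$ is the total variation of $g$ on $[-\norm{w}_1,\norm{w}_1]$.

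\section{Arbitrary Weights}\label{sec:inverse}

Let $\Lcal_S:=\one_S+2\Z^d$ be the set of integer vectors that are odd on $S$ and even elsewhere. If $v\in\Lcal_S$, then $e^{i\pi v^\top x/2}$ is a constant multiple of $p_S(x)$, so the parity can be read off from $v^\top x$. For general $v$, the correlation between these two functions is
\[
\Phi_S(v):=\left|\E\left[p_S(x)e^{i\pi v^\top x/2}\right]\right|=\prod_{j\in S}\left|\sin\frac{\pi v_j}{2}\right|\prod_{j\notin S}\left|\cos\frac{\pi v_j}{2}\right|~\le~e^{-\dist(v,\Lcal_S)^2}.
\]
The inequality uses $\cos(\pi\delta/2)\le e^{-\delta^2}$ on $[0,1]$. We define the resonance of $w$ with $S$ as
\[
R_S(w):=\sup_{t>0}~Q(tw)\,\Phi_S(tw).
\]
Like $\Lambda_S(w)$, it is invariant to rescaling $w$.

\subsection{Main Result}

\begin{theorem}\label{thm:inverse}
There are universal constants $c,C>0$ such that for all $d$, all $w\in\reals^d$ and all nonempty $S\subseteq[d]$,
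\[
(R_S(w)/2)^C~\le~\Lambda_S(w)~\le~C\,R_S(w)^{1/5}.
\]
Moreover, if $\Lambda_S(w)=\varepsilon>0$, then some $t>0$ satisfies $Q(tw)\ge c\varepsilon$ and $\Phi_S(tw)\ge c\varepsilon^4$, and hence
\[
\dist(tw,\Lcal_S)^2\le4\log(1/\varepsilon)+C .
\]
\end{theorem}

In particular, as $|S|\to\infty$, the coefficients $f_S(w,b)$ are $e^{-\Omega(|S|)}$ uniformly in $b$ \emph{if and only if} $R_S(w)=e^{-\Omega(|S|)}$. A sufficient condition is that $\dist(tw,\Lcal_S)^2\ge\beta|S|$ whenever $Q(tw)\ge e^{-\beta|S|}$, for some fixed $\beta>0$. This proves the conjecture of \citet{ss}. The maximum over $b$ is needed for the lower bound, since $f_S(w,0)=0$ for generic $w$ when $|S|$ is even.

A few examples with $S=[d]$ explain the form of $R_S$. For $w=(1,2,\ldots,d)$, the squared distances of $tj$ and $2tj$ to the odd integers sum to at least $1/5$. Thus $\dist(tw,\Lcal_S)^2=\Omega(d)$ for all $t$, and $\Lambda_S(w)=e^{-\Omega(d)}$. For $w=(1,3,\ldots,2d-1)$, taking $t=1$ gives $\Lambda_S(w)\ge d^{-O(1)}$. The factor $Q(tw)$ cannot be dropped, because $\sup_t\Phi_S(tw)=1$ whenever the $w_j$ are rationally independent. Nor can it be replaced by $1/\norm{tw}$. If half of the weights are $1$ and the rest equal an odd number $K$, then $R_S(w)\ge c/d$ for all $K$, while $\sup_t\Phi_S(tw)/\norm{tw}\to0$ as $K\to\infty$.

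It is also necessary to measure closeness at a scale that depends on $t$. By \eqref{eq:tv},
\begin{equation}\label{eq:easy}
\Lambda_S(v)\ge\frac{\Phi_S(v)}{\pi\norm{v}_1}.
\end{equation}
Given a unit vector $w$ and $\delta\le1$, round $\sqrt d\,w/\delta$ to $\Lcal_S$ and scale back. This gives $w'$ with $\norm{w'-w}\le\delta$ and $\Lambda_S(w')\ge\delta/(2\pi d)$. So directions with inverse-polynomial correlation are present within inverse-polynomial distance of every point.

\subsection{Proof of \thmref{thm:inverse}}

We use three lemmas, proved in Appendix~\ref{app:inverse}. The first splits a Fourier coefficient into scales.

\begin{lemma}\label{lem:smooth}
There are a function $\psi$ with $|\psi(z)|\le C\min\{|z|,z^{-2}\}$ and a constant $C_0\ge1$ with the following property. Suppose $Z=w^\top x+b$ never vanishes, and let $J(t)=\E[p_S(x)\psi(tZ)]$. Then for all $t,T>0$,
\[
2f_S(w,b)=\int_0^\infty J(t)\frac{dt}{t},\qquad |J(t)|\le\max_{t/2\le s\le t}\Phi_S(sw),\qquad \int_T^\infty|J(t)|\frac{dt}{t}\le C_0Q(Tw).
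\]
Furthermore,
\begin{equation}\label{eq:esseen}
\Lambda_S(w)\le\int_0^T\Phi_S(tw)\frac{dt}{t}+C_0Q(Tw).
\end{equation}
\end{lemma}

A large integral need not have a large integrand, since it could be spread over arbitrarily many scales. The second lemma, a version of an observation of Goemans \citep[see][]{radzik}, is what rules this out.

\begin{lemma}\label{lem:scales}
If $k\in\reals^d$ has $m$ nonzero entries and $b\in\reals$, then the values of $|k^\top x+b|$ meet at most $C(m+1)\log(m+2)$ of the intervals $[2^i,2^{i+1})$, $i\in\Z$.
\end{lemma}

The third lemma is the tool for the lower bound. It says that one heavy atom forces almost all of the distribution onto a small set. Related comparisons, between the largest atom and the number of distinct sums, were studied by \citet{npsw} and \citet{jss}.

\begin{lemma}\label{lem:cover}
Let $k\in\Z^d$ and $\rho=\max_n\Pr(k^\top x=n)$. For every $\delta\in(0,1)$ there is a set of at most $(\rho\delta)^{-C}$ integers that contains $k^\top x$ with probability at least $1-\delta$.
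\end{lemma}

\paragraph{The upper bound.} Let $\varepsilon=\Lambda_S(w)>0$. The function $f_S(w,\cdot)$ takes each of its values on a nondegenerate interval, so we can choose a maximizing $b$ for which $Z=w^\top x+b$ never vanishes.

If $Q(tw)\ge\varepsilon/C_0$ for all $t$, choose $T$ so large that $\int_T^\infty|J|\,dt/t\le\varepsilon$. Otherwise, let $T$ be the smallest integer power of two with $Q(Tw)<\varepsilon/C_0$. Then $Q(Tw)\ge\varepsilon/(2C_0)$, and the same tail bound holds by \lemref{lem:smooth}. After rescaling $(w,b)$ so that $T=1$, in both cases
\begin{equation}\label{eq:start}
Q(w)\ge c\varepsilon,\qquad\int_0^1|J(t)|\frac{dt}{t}\ge\varepsilon .
\end{equation}
Write $w=k+r$ as in \eqref{eq:round}, so that $k$ has at most $C/\varepsilon^2$ nonzero entries and $\norm r\le C/\varepsilon$. Let $\delta=c_1\varepsilon$ for a small universal constant $c_1$. By Chebyshev's inequality there is $1\le B\le C/\varepsilon^2$ such that $X=\{x:|r^\top x|\le B\}$ has probability at least $1-\delta$.

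Put $Z_*=\max\{|Z|,1\}$. For $x\in X$, either $Z_*\le3B$, or $Z_*$ is within a factor $2$ of $|k^\top x+b|$. By \lemref{lem:scales}, the values of $Z_*$ on $X$ therefore meet at most $C\varepsilon^{-2}\log(2/\varepsilon)$ dyadic intervals. Consequently,
\[
E:=\{t\in(0,1]:~\delta\le tZ_*(x)\le1/\delta\text{ for some }x\in X\}\qquad\text{has}\qquad\int_E\frac{dt}{t}\le C\varepsilon^{-2}\log^2(2/\varepsilon).
\]
If $x\in X$ and $t\in(0,1]\setminus E$, then $t|Z|<\delta$ or $t|Z|>1/\delta$. Hence $\int_{(0,1]\setminus E}|\psi(tZ)|\,dt/t$ is at most $C\delta$ on $X$, and it is at most $C$ for every $x$. For small enough $c_1$, the scales outside $E$ thus contribute at most $\varepsilon/2$ to \eqref{eq:start}. It follows that some $t\in E$ has
\[
|J(t)|\ge c\varepsilon^3/\log^2(2/\varepsilon)\ge c\varepsilon^4 .
\]
By \lemref{lem:smooth}, some $s\le1$ has $\Phi_S(sw)\ge c\varepsilon^4$, and $Q(sw)\ge Q(w)\ge c\varepsilon$. This proves the last assertion of the theorem and gives $R_S(w)\ge c\varepsilon^5$.

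\paragraph{The lower bound.} Fix $v=tw$ with $\varepsilon:=Q(v)\Phi_S(v)>0$, and write $v=k+r$ as in \eqref{eq:round}. There is $1\le B\le C/\varepsilon^2$ with $\Pr(|r^\top x|>B)\le\varepsilon/4$. Then $k^\top x$ lies in some interval of length $2B+2$ with probability at least $Q(v)-\varepsilon/4$, so it has an atom of mass at least $c\varepsilon^3$. By \lemref{lem:cover}, a set of $N\le(2/\varepsilon)^C$ integers contains $k^\top x$ with probability at least $1-\varepsilon/4$.

Let $U$ be the union of the intervals of radius $B$ around these integers, and let $g(z)=e^{i\pi z/2}\one_{\{z\in U\}}$. Since $\Pr(v^\top x\notin U)\le\varepsilon/2$,
\[
\left|\E[p_S(x)g(v^\top x)]\right|\ge\Phi_S(v)-\varepsilon/2\ge\varepsilon/2 .
\]
As $\mathrm{var}(g)\le N(2+\pi B)$, \eqref{eq:tv} gives $\Lambda_S(w)=\Lambda_S(v)\ge(\varepsilon/2)^C$. Taking the supremum over $t$ completes the proof. \qed

\section{Gaussian Weights}\label{sec:gauss}

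A Gaussian vector has no built-in arithmetic structure, but among exponentially many multiples $tw$, a few come unusually close to $\Lcal_S$ by chance. At high degrees these accidents determine the Fourier coefficient. For $g\sim\Ncal(0,1)$ and $\alpha\in[0,1]$, define
\begin{align*}
\gamma(\alpha)&:=\sup_{t>0}~\Big(\alpha\,\E\log|\sin tg|+(1-\alpha)\,\E\log|\cos tg|\Big)\\
&=-\log2+\sup_{0<q<1}\Big((1-2\alpha)\sum_{m\text{ odd}}\frac{q^{m^2}}{m}-\sum_{m\text{ even}}\frac{q^{m^2}}{m}\Big).
\end{align*}
The sums are over positive integers, and come from the Fourier series of $\log|\sin|$ and $\log|\cos|$ with $q=e^{-2t^2}$. The function $\gamma$ is continuous, convex and nonincreasing, with $\gamma(0)=0$ and $\gamma(1/2)=-\log2$. So there is a unique $\alpha_*$ with $\gamma(\alpha_*)=\log(2/\pi)$. Numerically, $\alpha_*\approx0.248$.

\subsection{Main Result}

\begin{theorem}\label{thm:cauchy}
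Let $(w,b)\sim\Ncal(0,I_{d+1})$, and let $d\to\infty$ with $|S|/d\to\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, then
\[
2\left(\frac\pi2\right)^{d}f_S(w,0)~~\text{(for odd $|S|$)}\qquad\text{and}\qquad2\left(\frac\pi2\right)^{d+1}f_S(w,b)~~\text{(for any $|S|$)}
\]
each converge in distribution to the law with density $\frac{1}{\pi(1+y^2)}$.
\item[(b)] For every $\alpha\in(0,1]$, $~\frac1d\log\Lambda_S(w)\to\max\{\gamma(\alpha),\log(2/\pi)\}$ in probability.
\end{enumerate}
\end{theorem}

For the full parity, the second moment bound of \citet{ss} gives a typical size of at most about $e^{-d/8}\approx0.882^d$, whereas the true size is $(2/\pi)^d\approx0.637^d$. This is exponentially below the value $2^{-d/2}\approx0.707^d$ for a uniformly random Boolean function. In other words, the numbers of even and odd vertices of the cube in a random halfspace differ by only about $(4/\pi)^d$, which is far less than square-root cancellation would predict.

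\subsection{Proof Sketch of \thmref{thm:cauchy}}

Let $g_j=\frac\pi2\sin$ for $j\in S$ and $g_j=\frac\pi2\cos$ otherwise, so that $|g_j|$ has mean $1$ over a period. For odd $|S|$, the identity $\sign(z)=\frac2\pi\int_0^\infty\sin(tz)\,dt/t$ gives
\begin{equation}\label{eq:G}
2\left(\frac\pi2\right)^df_S(w,0)=\pm\frac2\pi\int_0^\infty G(t)\frac{dt}{t},\qquad G(t):=\prod_{j=1}^dg_j(tw_j),
\end{equation}
where the sign depends only on $|S|$. For $\alpha>\alpha_*$, subexponential frequencies are negligible. The rest of the integral is essentially $\sum_kA_k/k$, where $A_k=\int_k^{k+1}G$. For large $k$ the phases $kw_j$ are nearly uniform, so all the $A_k$ have nearly the law of one symmetric variable $A$.

The mean of $|G(t)|$ is essentially $1$, but it comes from rare peaks. We show that a peak typically has a single sign, so $\E|A|\to1$. The logarithm of its height is $(\log\pi-1)d$, with fluctuations of order $\sqrt d$. A peak matters only when its height is comparable to its location $k$, so the peaks that matter lie at widely separated scales. They therefore depend on different digits of $w$ and are nearly independent. The characteristic function of the sum is then close to
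\[
\exp\Big(-\sum_k\E\left[1-\cos(\lambda A/k)\right]\Big)\approx\exp\Big(-\frac\pi2|\lambda|\,\E|A|\Big)\to e^{-\pi|\lambda|/2},
\]
which is the claimed law. Appendix~\ref{app:gauss} contains the complete proof.

\section{One-Hidden-Layer Networks}\label{sec:nets}

Consider a network $x\mapsto\sum_{j=1}^nu_j\phi_j(w_j^\top x)$ whose activations have total variation at most $1$, such as shifted thresholds or sigmoids. By \eqref{eq:tv} and \thmref{thm:inverse}, its correlation with $p_S$ is at most
\[
C\norm{u}_1\max_jR_S(w_j)^{1/5}.
\]
Conversely, one threshold unit in direction $w_j$ attains correlation $(R_S(w_j)/2)^C$. So with polynomially bounded output weights, a set of hidden directions supports inverse-polynomial correlation if and only if one of them has inverse-polynomial resonance. This holds however large the hidden weights are, and however they were found.

We now turn to training, in the setting of \citet{ss}. Let $\theta=(u_j,w_j,b_j)_{j=1}^n$ and
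\[
F_S(\theta)=-\E_x\Big[p_S(x)\sum_{j=1}^nu_j[w_j^\top x+b_j]_+\Big].
\]
Perturbed gradient descent (PGD) iterates $\theta_{t+1}=\theta_t-\eta\nabla F_S(\theta_t)-\xi_t$ with independent $\xi_t\sim\Ncal(0,\sigma^2I)$. Noise destroys resonances at high frequencies, so the relevant measure of non-resonance is
\[
D_S(\mu,\sigma):=\inf_{t>0}~\max\left\{\dist(t\mu,\Lcal_S)^2,~d\cdot\min\{t^2\sigma^2,1\}\right\}.
\]

\begin{theorem}\label{thm:learn}
Let $|S|\ge2$, and let $\bar\theta$ be any parameter vector, with hidden weights $\bar w_1,\ldots,\bar w_n$.
\begin{enumerate}
\item[(a)] Let $D=\min_jD_S(\bar w_j,\sigma)$. After $T$ steps of PGD from $\theta_0\sim\Ncal(\bar\theta,\sigma^2I)$,
\[
\Pr\left(|F_S(\theta_T)|\ge e^{-D/24}\right)\le\poly(n,d,T,\eta,\sigma,1/\sigma,\norm{\bar\theta})\cdot e^{-D/24}.
\]
\item[(b)] Suppose $\max_j\norm{\bar w_j}\le\kappa\sigma\sqrt d$ with $\kappa\ge1$, and let $\varepsilon=e^{-|S|/(48\kappa^2)}$. If $\theta\sim\Ncal(\bar\theta,\sigma^2I)$, then
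\[
\Pr\left(|F_S(\theta)|>\sqrt{d+1}\,\norm\theta^2\varepsilon\right)\le\poly(n,d,\kappa)\cdot\varepsilon .
\]
\end{enumerate}
\end{theorem}

For $\bar\theta=0$ we have $D=|S|$, and part (a) is the main theorem of \citet{ss} up to constants and polynomial factors. It also covers initializations that are almost deterministic. For example, if $S=[d]$ and each $\bar w_j$ is a signed permutation of $(1,\ldots,d)$, then $D=\Omega(d)$ for every $\sigma$.

Part (b) applies to the last step of any perturbed method, after conditioning on everything except the final perturbation. The loss and the update rule are irrelevant. For the full parity, no such method succeeds with polynomially bounded parameters unless the root-mean-square weight of some neuron is at least $d^{1/2-o(1)}$ times the noise level.

\section{Conclusion and Open Questions}\label{sec:conclusion}

We showed that arithmetic resonance determines the correlation between halfspaces and parities, up to a universal power. For Gaussian weights, chance resonances at exponentially large frequencies give the high-degree coefficients a Cauchy law at scale $(2/\pi)^d$.

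Several questions remain. We did not optimize the exponents in \thmref{thm:inverse}, and we do not know their best values. For $\alpha\le\alpha_*$ we found the exponential rate of $\Lambda_S(w)$, but no limit law. We expect the Cauchy law to hold, with the same constant, for other smooth weight distributions whenever the low frequencies are negligible, although our proof is only for Gaussians. Finally, our results identify the set that a training method has to reach. They do not decide which unperturbed methods reach it, and they do not cover deeper networks.

\appendix

\section{Proofs from \secref{sec:inverse}}\label{app:inverse}

\subsection{Proof of \lemref{lem:smooth}}

Fix a smooth $\omega\ge0$ supported in $[1/2,1]$ with $\int\omega=2/\pi$, and let $\psi(z)=\int\omega(s)\sin(\pi sz/2)\,ds$. This is an odd Schwartz function with $\int_0^\infty\psi(z)\,dz/z=1$. Hence $\sign(z)=\int_0^\infty\psi(tz)\,dt/t$, and the first claim follows from $2f_S(w,b)=\E[p_S(x)\sign(Z)]$. The second follows from
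\begin{equation}\label{eq:J}
|J(t)|\le\int\omega(s)\Phi_S(stw)\,ds .
\end{equation}
For the third, note that $\int_T^\infty|\psi(tZ)|\,dt/t\le C(1+|TZ|)^{-2}$, and that $TZ$ falls in each unit interval with probability at most $Q(Tw)$. Finally, \eqref{eq:J} gives $\int_0^T|J|\,dt/t\le\int_0^T\Phi_S(tw)\,dt/t$. Applying this to a maximizing $b$ for which $Z$ never vanishes proves \eqref{eq:esseen}.

\subsection{Proof of \lemref{lem:scales}}

Suppose that $2K$ of the intervals are met. Keeping every other one gives nonzero values $z_1,\ldots,z_K$ of $k^\top x+b$ with $|z_{i+1}|\ge2|z_i|$. Their $2^K$ subset sums are distinct. Each is a combination of $b$ and the $m$ nonzero entries of $k$, with integer coefficients in $[-K,K]$. Thus $2^K\le(2K+1)^{m+1}$, which implies the claim.

\subsection{Proof of \lemref{lem:cover}}

Assume $k\ne0$. Let $Y\in\Z^d$ have independent coordinates with $\Pr(Y_j=y)\propto6^{-|y|}$. On the group $k^\top\Z^d$, define
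\[
P(n)=\Pr(k^\top Y=n),\qquad I(n)=\log\frac{P(0)}{P(n)},\qquad L=\log\frac1{P(0)} .
\]
We will show that $P(k^\top x)$ is rarely small. This suffices, since $P$ can be large at only a few points.

\paragraph{Step 1: a parallelogram inequality.} This step adapts the proof of \citet{rs} for lattice Gaussians; see also \citet{ginibre} and \citet{price}. Let $Y'$ be an independent copy of $Y$. Since $\frac{|a+b|}2+\frac{|a-b|}2=\max\{|a|,|b|\}$,
\[
\Pr(Y+Y'=u,~Y-Y'=v)~\propto~\prod_j\one_{\{u_j\equiv v_j\bmod2\}}\min\{6^{-|u_j|},6^{-|v_j|}\}.
\]
As a kernel in $(u,v)$, this is a product of positive semidefinite kernels, and so is positive semidefinite. Summing over the fibers of $u\mapsto k^\top u$ preserves this property, and yields
\[
K(m,n)=\Pr\left(k^\top(Y+Y')=m,~k^\top(Y-Y')=n\right).
\]
We have $K(a+b,a-b)=P(a)P(b)$ and $K(m,m)=P(m)P(0)$. The inequality $K(m,n)^2\le K(m,m)K(n,n)$ therefore reads
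\[
I(a+b)+I(a-b)\le2I(a)+2I(b).
\]
Averaging over one sign at a time gives $\E I(k^\top x)\le\sum_jI(k_j)$.

\paragraph{Step 2: the mean.} The characteristic function of $Y_j$ is $\phi(s)=(1+\frac{12}{25}(1-\cos s))^{-1}$. It satisfies
\[
\phi(s)\ge\cos^2(s/2),\qquad-\log\phi(s)\ge(1-\cos s)/5 .
\]
Let $s$ be uniform on $[0,2\pi]$, let $\Theta(s)=\prod_j\phi(sk_j)$, and let $x'$ be an independent copy of $x$. By Fourier inversion,
\[
P(0)=\E\Theta(s)\ge\E\prod_j\cos^2(sk_j/2)=\Pr(k^\top x=k^\top x')\ge\rho^2 .
\]
So $L\le2\log(1/\rho)$. Let $\nu$ be the law with density $\Theta/P(0)$ relative to the uniform one. Then $e^{-I(k_j)}=\E_\nu\cos(sk_j)$. Nonnegativity of relative entropy gives $\E_\nu[-\log\Theta]\le L$, and hence
\[
\sum_j\left(1-e^{-I(k_j)}\right)=\E_\nu\sum_j(1-\cos sk_j)\le5L .
\]
Shifting $Y_j$ by one shows that $P(k_j)\ge P(0)/6$. Thus $I(k_j)\in[0,\log6]$, a range on which $y\le3(1-e^{-y})$. So $\sum_jI(k_j)\le15L$. By Step 1, the function $H(x):=-\log P(k^\top x)>0$ has $\E H\le16L$.

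\paragraph{Step 3: concentration.} Fix $x$, and let $\nu_j$ be the law of $Y_j$ given $k^\top Y=k^\top x$. Shifting $Y_j$ by $2x_j$ gives
\[
\frac{P(k^\top x^{\oplus j})}{P(k^\top x)}=\E_{y\sim\nu_j}\left[6^{|y|-|y-2x_j|}\right].
\]
The integrand lies in $[1/36,36]$, and has mean $1$ under the unconditional law $\nu_0$ of $Y_j$. By Pinsker's inequality, $(H(x^{\oplus j})-H(x))^2\le C\,\mathrm{KL}(\nu_j\|\nu_0)$. Relative entropy with respect to a product measure is superadditive, and the conditional law of $Y$ has relative entropy exactly $H(x)$. Therefore
\[
\sum_j\left(\sqrt{H(x^{\oplus j})}-\sqrt{H(x)}\right)^2\le\sum_j\frac{(H(x^{\oplus j})-H(x))^2}{H(x)}\le C .
\]
Apply \eqref{eq:herbst} to $\sqrt H$. With probability at least $1-\delta$, we get $H(x)\le32L+C\log(1/\delta)$, and so $P(k^\top x)\ge(\rho\delta)^C$. At most $(\rho\delta)^{-C}$ integers have $P$-mass this large.

\section{Proofs from \secref{sec:gauss}}\label{app:gauss}

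\subsection{Setup}

Let $T_0=\lceil e^{\sqrt d}\rceil$ and $T_1=\lceil e^{2d}\rceil$. \emph{Window} $k$ is the interval $[k,k+1)$. Window indices always range over the integers in $[T_0,T_1)$, so $\sum_k1/k=O(d)$. Let $G_\circ$ be the product in \eqref{eq:G} without its last factor, and set
\[
A_k=\int_k^{k+1}G(t)\,dt,\qquad M_k=\int_k^{k+1}|G_\circ(t)|\,dt .
\]
Note that $|A_k|\le2M_k$. For $t\ge T_0$, the Fourier series of $|\sin|$ and $|\cos|$ give
\begin{equation}\label{eq:meanone}
\E|g_j(tw_j)|=1+O(e^{-t}).
\end{equation}
If $|y_j'-y_j|\le\delta_j$ for all $j$, then expanding the product gives
\begin{equation}\label{eq:perturb}
\Big|\prod_jg_j(y'_j)-\prod_jg_j(y_j)\Big|\le\prod_j\left(|g_j(y_j)|+2\delta_j\right)-\prod_j|g_j(y_j)| .
\end{equation}

We compare each window with a stationary model. Let $\vartheta$ be uniform on $[0,2\pi)^d$ and independent of $w$. Put $\tilde G(s)=\prod_{j\le d}g_j(\vartheta_j+sw_j)$, define $\tilde G_\circ$ by omitting the last factor, and let
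\[
A=\int_0^1\tilde G(s)\,ds,\qquad M=\int_0^1|\tilde G_\circ(s)|\,ds .
\]
For each fixed $w$, these processes are stationary in $s$, and $\E_\vartheta M=\E_\vartheta\int_0^1|\tilde G|=1$. Shifting $\vartheta_d$ by $\pi$ shows that $(A,M)$ and $(-A,M)$ have the same law given $w$. Bounding a supremum by an integral of the derivative gives
\begin{equation}\label{eq:sup}
\E_\vartheta\sup_{[0,1]}|\tilde G_\circ|\le1+2\norm w_1,\qquad\E\sup_{[k,k+1]}|G_\circ|\le Cd .
\end{equation}
Let $\Pr^*$ be the law of $\vartheta$ with density $|\tilde G_\circ(0)|$. Under it, $W:=\log|\tilde G_\circ(0)|$ is a sum of $d-1$ i.i.d.\ nondegenerate variables, with finite third moment and mean $\log\pi-1>0$.

\subsection{A Single Window}

\begin{lemma}\label{lem:one}
As $d\to\infty$, $~\E|A|\to1$ and $\E[M\one_{\{M\le T_0^2\}}]\to0$.
\end{lemma}

\begin{proof}
Let $A_+,A_-$ be the integrals over $[0,1]$ of the positive and negative parts of $\tilde G$. Then $1-\E|A|=2\E\min\{A_+,A_-\}\le2\E\sqrt{A_+A_-}$, and
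\[
A_+A_-\le\sup_{[0,1]}|\tilde G|\cdot\int_0^1\!\!\int_0^1|\tilde G(s)\tilde G(s')|^{1/2}\one_{\{\tilde G(s)\tilde G(s')<0\}}\,ds\,ds' .
\]
By Cauchy--Schwarz and stationarity, it suffices to show that
\begin{equation}\label{eq:product}
\E\sup_{[0,1]}|\tilde G|\cdot\int_0^1\E\left[|\tilde G(0)\tilde G(s)|^{1/2}\one_{\{\tilde G(0)\tilde G(s)<0\}}\right]ds\to0 .
\end{equation}

The first factor is at most $1+\E|\tilde G'(0)|$. Let $\zeta_j=|g_j'(\vartheta_j)/g_j(\vartheta_j)|$. Integrating over $w$ gives $\E|\tilde G'(0)|\le\E[|\tilde G(0)|\cdot\norm\zeta]$. Under the density $|\tilde G(0)|$, each $\zeta_j$ exceeds $y$ with probability $1-y/\sqrt{1+y^2}\le y^{-2}$. Split the $\zeta_j$ at $\sqrt d$, and use second moments below this level and first moments above it. This bounds the first factor by $C\sqrt{d\log d}$.

For the second factor, let $X_j=g_j(\vartheta_j)g_j(\vartheta_j+sw_j)$. If $X_j<0$, then both arguments are within $|sw_j|$ of a zero of $g_j$. Hence $\E[|X_j|^{1/2}\one_{\{X_j<0\}}]\le Cs^2$. Also,
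\[
\E|X_j|^{1/2}=1-\tfrac12\E\left(|g_j(\vartheta_j+sw_j)|^{1/2}-|g_j(\vartheta_j)|^{1/2}\right)^2\le1-cs^2\log(2/s).
\]
To see the inequality, restrict to $w_j\in[\frac1{16},\frac18]$, put $z=sw_j$, and integrate the square of the bound $\sqrt{\sin(y+z)}-\sqrt{\sin y}\ge cz/\sqrt y$ over $y\in[z,\frac12]$. If $\prod_jX_j<0$ then some $X_j<0$, so the second factor is at most
\[
Cd\int_0^1s^2e^{-cds^2\log(2/s)}ds\le Cd\,(d\log d)^{-3/2},
\]
where we split the integral at $s=d^{-1/4}$. The product in \eqref{eq:product} is thus $O(1/\log d)$.

For the second claim, note that if $M\le T_0^2$, then $|\tilde G_\circ|>d^2T_0^2$ on a set of measure at most $d^{-2}$. Therefore
\[
\E[M\one_{\{M\le T_0^2\}}]\le{\Pr}^*\left(W\le\log(d^2T_0^2)\right)+d^{-2}\,\E\sup_{[0,1]}|\tilde G_\circ| .
\]
This tends to $0$ by the law of large numbers and \eqref{eq:sup}.
\end{proof}

\subsection{Large Windows Are Far Apart}

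Fix $\varepsilon\in(0,1)$, and call window $k$ \emph{large} if $M_k\ge\varepsilon k$. In this subsection and the next, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$, and may depend on $\varepsilon$ and on the parameter $\lambda$ introduced below. The constants $c,C$ remain universal.

\begin{lemma}\label{lem:apart}
\begin{enumerate}
\item[(i)] If $\norm w_\infty\le d$, then $\Pr_\vartheta(M\ge\varepsilon k)=O\big(\frac{\log d}{k\sqrt d}\big)$, uniformly in $w$ and $k$.
\item[(ii)] The expected number of large windows is $O(\log d)$.
\item[(iii)] The expected number of large windows $k$ for which some window with index in $[k/d^3,k)$ is also large is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(y)=\min\{[y-\varepsilon/4]_+,[2d^4-y]_+\}$. It is $1$-Lipschitz, satisfies $h(y)\le\min\{y,d^2\sqrt y\}$ for $y\ge0$, and is at least $y-\varepsilon/4$ for $y\le d^4$. Define
\[
H(t)=h(|G_\circ(t)|/t),\qquad\beta(t)={\Pr}^*\left(\varepsilon t/4\le e^W\le2d^4t\right).
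\]
Then $\E h(|\tilde G_\circ(0)|/t)\le\beta(t)/t$. Let $\delta=d^{-1/4}$, and call $[k+1-\delta,k+1)$ the \emph{edge} of window $k$. The Berry--Esseen theorem gives the first of the following bounds, and Fubini's theorem gives the other two:
\begin{equation}\label{eq:beta}
\sup_t\beta(t)=O\Big(\frac{\log d}{\sqrt d}\Big),\qquad\int_{T_0}^{T_1}\beta(t)\frac{dt}t=O(\log d),\qquad\int_{\text{edges}}\beta(t)\frac{dt}t=O(\delta\log d).
\end{equation}
If $M\ge\varepsilon k$, then either $\sup_{[0,1]}|\tilde G_\circ|>d^4k$ or $\int_0^1h(|\tilde G_\circ(s)|/k)\,ds\ge\varepsilon/2$. Part (i) now follows from Markov's inequality, \eqref{eq:sup} and \eqref{eq:beta}.

\emph{Generic pairs.} Let $K=d^{10}$. Call $t,t'\ge T_0$ a \emph{generic} pair if $|at+a't'|\ge K$ for all nonzero $(a,a')\in\Z^2\cap[-K,K]^2$. For such a pair, the law of $(tw_j,t'w_j)$ modulo $2\pi$ has Fourier coefficients at most $e^{-K^2/2}$ at these frequencies. A $1$-Lipschitz function on the torus is uniformly within $CK^{-1/2}$ of its Fej\'er mean of order $K$. By Kantorovich duality, we can therefore couple $(tw_j,t'w_j)$ with a uniform point $(y_j,y'_j)$ of the torus so that their distance $\delta_j$ has mean $O(d^{-5})$. Do so independently for each $j<d$.

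By \eqref{eq:perturb} and the properties of $h$, substituting the uniform phases changes $tt'H(t)H(t')$ by at most
\[
\prod_{j<d}(|g_j(y_j)|+2\delta_j)(|g_j(y'_j)|+2\delta_j)-\prod_{j<d}|g_j(y_j)g_j(y_j')| .
\]
This has mean $(1+O(d^{-5}))^{d-1}-1=O(d^{-4})$. The same argument applies to any single frequency $t\ge T_0$. Hence
\begin{equation}\label{eq:generic}
\E H(t)\le\frac{\beta(t)+O(d^{-4})}t,\qquad\E[H(t)H(t')]\le\frac{\beta(t)\beta(t')+O(d^{-4})}{tt'}\quad\text{for generic }t,t'.
\end{equation}

\emph{Other pairs.} Let $t,t'\ge T_0$ with $|t-t'|\ge\delta$. Since $y\mapsto y^4$ is Lipschitz on bounded sets,
\[
\E\left(|g_j(tw_j)|^{1/2}-|g_j(t'w_j)|^{1/2}\right)^2\ge c\,\E(\cos2tw_j-\cos2t'w_j)^2\ge c\left(1-e^{-2(t-t')^2}-e^{-2(t+t')^2}\right).
\]
With \eqref{eq:meanone}, this gives $\E|g_j(tw_j)g_j(t'w_j)|^{1/2}\le1-c\delta^2$ for large $d$. Using $h(y)\le d^2\sqrt y$,
\begin{equation}\label{eq:nongeneric}
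\E[H(t)H(t')]\le d^4e^{-c\sqrt d}/\sqrt{tt'} .
\end{equation}

\emph{Counting.} Call window $k$ \emph{exceptional} if $|G_\circ|$ exceeds $d^4k$ on it, or if the integral of $H$ over its edge is at least $\varepsilon/4$. By Eqs.~(\ref{eq:sup}), (\ref{eq:beta}) and (\ref{eq:generic}), the expected number of exceptional windows is $o(1)$. A large window that is not exceptional has $\int_k^{k+1}H\ge\varepsilon/2$, and hence $\int_k^{k+1-\delta}H\ge\varepsilon/4$. Part (ii) follows from Eqs.~(\ref{eq:beta}) and (\ref{eq:generic}).

For (iii), pair each window being counted with the closest large window before it. Every window belongs to at most two such pairs. So the count is at most twice the number of exceptional windows, plus
\[
\frac{16}{\varepsilon^2}\iint H(t)H(t')\,dt'\,dt,\qquad\text{taken over }t,t'\in[T_0,T_1]\text{ with }\frac{t}{2d^3}\le t'\le t-\delta .
\]
By Eqs.~(\ref{eq:beta}) and (\ref{eq:generic}), generic pairs contribute $O(\log^3d/\sqrt d)$ in expectation. For each $t$, the non-generic $t'$ have Lebesgue measure $O(K^3)$. By \eqref{eq:nongeneric}, they contribute at most $\poly(d)e^{-c\sqrt d}$ in total.
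\end{proof}

\subsection{The High Frequencies}

\begin{lemma}\label{lem:high}
Let $V=\int_{T_0}^{T_1}G(t)\,dt/t$. For every $\lambda\in\reals$, $~\E e^{i\lambda V}\to e^{-\pi|\lambda|/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:meanone}, $\E|V-\sum_kA_k/k|=O(1/T_0)$. Let $\chi$ equal $0$ on $[0,\varepsilon]$, equal $1$ on $[2\varepsilon,\infty)$, and be linear in between. Define
\[
X_k=\frac{A_k}k\,\chi\Big(\frac{M_k}k\Big),\qquad\tilde X_k=\frac Ak\,\chi\Big(\frac Mk\Big),\qquad a_k(w)=1-\E_\vartheta e^{i\lambda\tilde X_k}.
\]
Only large windows have $X_k\ne0$. The map $(a,m)\mapsto a\chi(m)$ is $C$-Lipschitz on $\{|a|\le2m\}$. By the symmetry of $A$, the number $a_k$ is real, and $0\le a_k\le2\Pr_\vartheta(M\ge\varepsilon k)$. Since $\E_\vartheta M=1$, for every $w$ we have $a_k\le2/(\varepsilon k)$ and $\sum_ka_k\le2/\varepsilon$. By \eqref{eq:perturb},
\begin{equation}\label{eq:alip}
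|a_k(w+u)-a_k(w)|=O(d\norm u_\infty/k)\qquad\text{when }\norm u_\infty\le1/d .
\end{equation}

\emph{Step 1: a coupling.} For a given $k$, let $U\in[0,2\pi)^d$ be congruent to $\vartheta-kw$ modulo $2\pi$, and let $w^{(k)}=w+U/k$. Then $kw^{(k)}\equiv\vartheta$, so \eqref{eq:perturb} gives
\begin{equation}\label{eq:couple}
\E_\vartheta\left[|A_k(w^{(k)})-A|+|M_k(w^{(k)})-M|\right]=O(d/k).
\end{equation}
The vector $U$ is uniform and independent of $w$. On $[-d,d]^d$, the densities of $w^{(k)}$ and $w$ therefore agree up to a factor $1+O(d^2/k)$. So for any function $F$ with $|F|=O(1)$,
\begin{equation}\label{eq:density}
\E F(w)=\E F(w^{(k)})+O(d^2/k)\,\E|F(w^{(k)})|+O(e^{-d^2/4}).
\end{equation}
The last term is $O(1/k^2)$, because $k<T_1$.

\emph{Step 2: the discarded terms cancel.} We have $\sum_k(A_k/k-X_k)=\int v(t)g_d(tw_d)\,dt$, where $v(t)=G_\circ(t)(1-\chi(M_k/k))/k$ on window $k$. The function $v$ does not depend on $w_d$. With $q(y)=y^2(1-\chi(y))^2$,
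\[
\E_{w_d}\Big(\int v(t)g_d(tw_d)\,dt\Big)^2\le C\iint|v(t)v(t')|e^{-(t-t')^2/2}\,dt\,dt'\le C\sum_kq(M_k/k).
\]
The function $q$ is bounded and Lipschitz, and $q(y)\le2y$. By Step 1, $\E q(M_k/k)=\E q(M/k)+O(d^2/k^2)$. Moreover,
\begin{equation}\label{eq:small}
\sum_kq(M/k)\le\sum_{k\ge M/(2\varepsilon)}M^2/k^2\le4\varepsilon M .
\end{equation}
It follows that $\E|V-\sum_kX_k|\le C\sqrt\varepsilon+o(1)$.

\emph{Step 3: an approximate martingale.} Let
\[
B_k=\prod_{l\le k}(1-a_l)^{-1}=O(1),\qquad Z_k=B_k\exp\Big(i\lambda\sum_{l\le k}X_l\Big),\qquad Z_{T_0-1}=1 .
\]
We claim that $\E Z_{T_1-1}\to1$. With $\Delta_k=e^{i\lambda X_k}-1+a_k$,
\[
Z_k-Z_{k-1}=B_k\exp\Big(i\lambda\sum_{l<k}X_l\Big)\Delta_k .
\]
Put $\Psi_k=B_k\exp(i\lambda\sum_{l<k/d^3}X_l)$. The increment equals $\Psi_k\Delta_k$ unless some window with index in $[k/d^3,k)$ is large. To bound the total expected error of this replacement, use $|\Delta_k|\le2\cdot\one_{\{k\text{ large}\}}+a_k$. The first term contributes $o(1)$ by \lemref{lem:apart}(iii). For the second, when $\norm w_\infty\le d$, each large window $l$ accounts for $\sum_{l<k\le d^3l}a_k=O(\log^2d/\sqrt d)$ by part (i), so the total is $o(1)$ by part (ii). The event $\norm w_\infty>d$ contributes $o(1)$, since $\sum_ka_k=O(1)$.

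It remains to show that $\sum_k|\E[\Psi_k\Delta_k]|\to0$. Let $\tilde\Delta_k=e^{i\lambda\tilde X_k}-1+a_k(w)$. For every $w$, we have $\E_\vartheta\tilde\Delta_k=0$ and $\E_\vartheta|\tilde\Delta_k|=O(1/k)$. By Eqs.~(\ref{eq:alip})--(\ref{eq:density}),
\[
\E[\Psi_k\Delta_k]=\E[\Psi_k(w^{(k)})\tilde\Delta_k]+O(d^2/k^2)=\E\left[\left(\Psi_k(w^{(k)})-\Psi_k(w)\right)\tilde\Delta_k\right]+O(d^2/k^2).
\]
The difference in parentheses is at most $\Omega_k(w):=\sup_{\norm u_\infty\le2\pi/k}|\Psi_k(w+u)-\Psi_k(w)|$ in absolute value, and $\Omega_k$ does not depend on $\vartheta$. Such a shift $u$ moves the phases in window $l$ by $O(l/k)$. So Eqs.~(\ref{eq:meanone}), (\ref{eq:perturb}) and (\ref{eq:alip}) give
\[
\E\Omega_k=O\Big(\sum_{l<k/d^3}\frac1l\cdot\frac{dl}k+\sum_{l\le k}\frac d{lk}\Big)=O\Big(\frac1{d^2}+\frac{d^2}k\Big).
\]
Thus $|\E[\Psi_k\Delta_k]|=O(1/(d^2k)+d^2/k^2)$, and the sum over $k$ is $O(1/d)$. This proves the claim.

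\emph{Step 4: the normalizing factor.} By the second inequality in \eqref{eq:small}, for every $w$,
\[
\Big|\sum_ka_k-\E_\vartheta\sum_k\left(1-\cos(\lambda A/k)\right)\Big|\le C\lambda^2\varepsilon .
\]
For real $a$ we have $\int_0^\infty(1-\cos(a/t))\,dt=\pi|a|/2$. The integrand is at most $\min\{2,a^2/t^2\}$, and has variation at most $\sqrt{|a|}$ on $[\sqrt{|a|},\infty)$. Hence
\[
\Big|\sum_k(1-\cos(a/k))-\frac{\pi|a|}2\Big|\le C\min\left\{|a|,~T_0+\sqrt{|a|}+a^2/T_1\right\}.
\]
Take $a=\lambda A$, and recall that $|A|\le\min\{2M,(\pi/2)^d\}$. The right side is then $O(M\one_{\{M\le T_0^2\}}+M/T_0)$, whose mean tends to $0$ by \lemref{lem:one}. The same lemma, together with $\E_\vartheta|A|\le1$, shows that $\E_\vartheta|A|\to1$ in $L^1$.

So $\sum_ka_k$ differs from $\pi|\lambda|/2$ by at most $C\lambda^2\varepsilon$, plus a term that tends to $0$ in $L^1$. Since $B_{T_1-1}=\exp(\sum_ka_k+o(1))$ is bounded, Step 3 yields
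\[
\limsup_{d\to\infty}\left|\E e^{i\lambda\sum_kX_k}-e^{-\pi|\lambda|/2}\right|\le e^{C\lambda^2\varepsilon}-1 .
\]
Combine this with Step 2 and let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of \thmref{thm:cauchy}}

\paragraph{Low frequencies.} We first show that for every fixed $\eta>0$, with probability tending to $1$,
\begin{equation}\label{eq:low}
(2/\pi)^d\int_0^{T_0}|G(t)|\frac{dt}t\le e^{(\gamma(\alpha)+3\eta)d}.
\end{equation}
For $\tau>0$, let $\gamma_\tau(t)=\alpha\E\log(|\sin tg|+\tau)+(1-\alpha)\E\log(|\cos tg|+\tau)$. These functions extend continuously to the compact set $[0,\infty]$, and they decrease as $\tau\downarrow0$. Their pointwise limit is at most $\gamma(\alpha)$, including at $t=0$, where it is $-\infty$, and at $t=\infty$, where it is $-\log2$. By compactness, we can fix $\tau$ with $\sup_t\gamma_\tau(t)\le\gamma(\alpha)+\eta$.

Apply Hoeffding's inequality at each point of a grid of spacing $\tau/d$ in $[0,T_0]$. There are $e^{O(\sqrt d)}$ points, so with probability tending to $1$, all of them satisfy
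\[
\prod_{j\in S}(|\sin tw_j|+\tau)\prod_{j\notin S}(|\cos tw_j|+\tau)\le e^{(\gamma(\alpha)+2\eta)d}.
\]
If also $\norm w_\infty\le d$, the right side bounds $(2/\pi)^d|G|$ on all of $[0,T_0]$. We use this for $t\ge e^{-d}$, and $(2/\pi)^d|G(t)|\le td$ for smaller $t$. Since $\gamma(\alpha)\ge-\log2$, \eqref{eq:low} follows.

\paragraph{Part (a).} Let $|S|$ be odd. For $\alpha>\alpha_*$, \eqref{eq:low} shows that $\int_0^{T_0}G\,dt/t\to0$ in probability. By a union bound, $\min_x|w^\top x|\ge3^{-d}$ with probability tending to $1$. On this event, the identity $G(t)=\pm(\pi/2)^d\E_x[p_S(x)\sin(tw^\top x)]$ gives
\[
\Big|\int_{T_1}^\infty G(t)\frac{dt}t\Big|\le\frac{2(3\pi/2)^d}{T_1}\to0 .
\]
The claim for $f_S(w,0)$ follows from \eqref{eq:G}, \lemref{lem:high} and L\'evy's continuity theorem.

For the biased version, let $S'$ be whichever of $S$ and $S\cup\{d+1\}$ has odd size. The function $p_{S'}(x,x_{d+1})\sign(w^\top x+bx_{d+1})$ is even, so conditioning on $x_{d+1}=1$ does not change its mean. Thus $f_S(w,b)=f_{S'}((w,b),0)$ almost surely, and we apply the first claim in dimension $d+1$.

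\paragraph{Part (b).} Note that $\Phi_S(tw)=(2/\pi)^d|G(\pi t/2)|$, and apply \eqref{eq:esseen} with $T=2T_1/\pi$. By a union bound over the at most $3^d$ nonzero differences $x-x'$, we have $Q(Tw)=2^{-d}$ with probability tending to $1$. By \eqref{eq:meanone}, $\E\int_{T_0}^{T_1}|G|\,dt/t=O(d)$. Together with \eqref{eq:low} and Markov's inequality, this gives the upper bound.

For the lower bound, apply \eqref{eq:easy} and the law of large numbers at a fixed, nearly optimal $t$. This shows that the rate is at least $\gamma(\alpha)$, which suffices for $\alpha\le\alpha_*$. For $\alpha>\alpha_*$, use $\Lambda_S(w)\ge|f_S(w,b)|$ and part (a).

\section{Proofs from \secref{sec:nets}}

\begin{lemma}\label{lem:smoothed}
If $w\sim\Ncal(\mu,s^2I_d)$, then $~\E\Lambda_S(w)\le C\left(d+\log(1+\norm\mu/s)\right)e^{-D_S(\mu,s)/6}$.
\end{lemma}

\begin{proof}
Write $D=D_S(\mu,s)$, and note that $D\le d$. Fix $t$, let $\rho=e^{-\pi^2t^2s^2/2}$, and let $\delta_j\in[0,1]$ be the distance from $t\mu_j$ to $(\one_S)_j+2\Z$. Then
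\[
\E\Phi_S(tw)^2=\prod_j\frac{1+\rho\cos\pi\delta_j}2\le\prod_j\exp\Big(-\frac{1-\rho}2-\rho\delta_j^2\Big)\le e^{-D/3}.
\]
The last step holds because $\frac{1-\rho}2+\rho\delta_j^2$ is at least $\delta_j^2/2$, and also at least $\min\{t^2s^2,1\}/3$. Keeping only one sine factor gives $\E\Phi_S(tw)\le2t(\norm\mu+s)$.

Take $T=6^d/s$. A union bound over differences gives $\E Q(Tw)\le2^{-d}+3^d/(Ts)=2\cdot2^{-d}$. Now take expectations in \eqref{eq:esseen}, using $\E\Phi_S(tw)\le\min\{e^{-D/6},2t(\norm\mu+s)\}$.
\end{proof}

\subsection{Proof of \thmref{thm:learn}}

Let $\Lambda(\theta)\le1$ be the maximum of $\Lambda_{S'}(w_j)$ over all $j$ and all $S'$ that differ from $S$ in at most one element. These sets are nonempty, and $D_{S'}\ge D_S-1$. With each coefficient evaluated at $(w_j,b_j)$,
\[
\partial_{b_j}F_S=-u_jf_S,\qquad\partial_{w_{j,i}}F_S=-u_jf_{S\triangle\{i\}},\qquad\partial_{u_j}F_S=-b_jf_S-\sum_iw_{j,i}f_{S\triangle\{i\}} .
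\]
Since $F_S=\sum_ju_j\partial_{u_j}F_S$, it follows that
\begin{equation}\label{eq:grad}
\norm{\nabla F_S(\theta)}\le\sqrt{d+1}\,\norm\theta\Lambda(\theta),\qquad|F_S(\theta)|\le\sqrt{d+1}\,\norm\theta^2\Lambda(\theta).
\end{equation}

\paragraph{Part (a).} As in \citet{as} and \citet{ss}, we compare PGD with a process that ignores the target. Here it is the random walk $\theta'_{t+1}=\theta'_t-\xi_t$ with $\theta'_0=\theta_0$, so that $\theta_t'\sim\Ncal(\bar\theta,(t+1)\sigma^2I)$. Since $D_S(\mu,s)$ is nondecreasing in $s$, \lemref{lem:smoothed} gives $\E\Lambda(\theta'_t)^2\le\poly\cdot e^{-D/6}$ for $t\le T$. By \eqref{eq:grad} and Cauchy--Schwarz, both $\E\norm{\nabla F_S(\theta'_t)}$ and $\E|F_S(\theta'_T)|$ are at most $\poly\cdot e^{-D/12}$.

From a common point $\theta$, the next iterates of the two processes have total variation distance at most $\eta\norm{\nabla F_S(\theta)}/(2\sigma)$. Coupling them step by step, they agree up to time $T$ except with probability at most
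\[
\frac\eta{2\sigma}\sum_{t<T}\E\norm{\nabla F_S(\theta'_t)}\le\poly\cdot e^{-D/12}.
\]
Markov's inequality for $|F_S(\theta_T')|$ completes the proof.

\paragraph{Part (b).} Every point of $\Lcal_S$ has norm at least $\sqrt{|S|}$. So if $t\norm{\bar w_j}\le\sqrt{|S|}/2$, then $\dist(t\bar w_j,\Lcal_S)^2\ge|S|/4$. Otherwise $dt^2\sigma^2\ge|S|/(4\kappa^2)$. Hence $D_S(\bar w_j,\sigma)\ge|S|/(4\kappa^2)$, and \lemref{lem:smoothed} gives $\E\Lambda(\theta)\le\poly(n,d,\kappa)\,\varepsilon^2$. The claim follows from Markov's inequality and \eqref{eq:grad}.

\end{document}
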